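\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\SK}{\mathrm{SK}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Dense neural networks are spin glasses,\\ configuration by configuration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dense Hebbian network, with $N$ neurons interacting $P$ at a time and $K\propto N^{P-1}$ patterns, is expected to have the glassy phase of the $P$-spin Sherrington--Kirkpatrick model. We prove a representation theorem for the Hamiltonian itself. Let $\alpha$ be the number of stored pattern entries per synapse. For every $P\ge3$, Gaussian patterns and $\alpha\ge200$, the two models can be built on one probability space so that their energies differ by $O(N^{1-c_P}\log N)$ at all configurations simultaneously, where $c_P=(P-2)^2/(4(P-1))$. They then have the same extensive valleys and barriers and the same exponential relaxation times. For $P\ge7$ the error tends to zero, and the two Gibbs measures coincide asymptotically at every temperature. For large $P$ the theorem applies at loads where a Boolean pattern is still retrieved.

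The condition on the load is optimal up to an absolute constant: no coupling with error $o(N)$ exists for $\alpha<1$. None exists for $P=2$, at any load. For Boolean patterns none exists at finite $\alpha$ either, although the relative error vanishes as $\alpha\to\infty$.
\end{abstract}

\section*{Introduction}

An associative memory works through the geometry of its energy landscape. Valleys hold the memories, barriers protect them, and the interference among patterns digs further valleys that trap the dynamics. Since the work of Amit, Gutfreund and Sompolinsky \cite{AGS}, this interference has been described as a spin glass. For dense networks, whose neurons interact $P$ at a time and which store $K=\gamma N^{P-1}$ patterns \cite{BV,Gardner,KH,Newman}, replica computations identify the glass with the $P$-spin Sherrington--Kirkpatrick (SK) model \cite{Gardner,TT}. The glass transition was studied rigorously by Bovier and Niederhauser \cite{BN}.

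Our starting point is the work of Albanese, Alemanno, Alessandrelli and Barra \cite{AAAB}. Under the replica symmetric and one-step ansatzes, they represent the free energy of a dense network by that of the $P$-spin glass alone. For $P=2$ a second, soft, glass also contributes (see \cite{BGGT}, and \cite{ABCHIM,CCM} for the recent exact solution of that case). Their motivation is to understand how the valleys of the landscape are organized, but a free energy is a single number and determines little of this organization. We therefore ask whether the network and the spin glass can be realized as the \emph{same random function} of the neurons, up to a uniformly small error.

Two kinds of comparison with a Gaussian model are available.
\begin{itemize}
\item One can compare a single observable, such as a free energy \cite{CH} or a maximum \cite{CCK}, by replacing the summands one at a time. This does not couple the two functions.
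\item One can compare the laws of the entire synaptic tensors. They are close in Euclidean Wasserstein distance if $K\gg N^{2P-1}$ \cite{Mik,NZ}. Following the low-degree analysis of \cite{KMW}, De and Kunisky \cite{DK} found the sharp threshold in total variation for Gaussian patterns: $K\asymp N^{3P/2}$ for even $P$ and $K\asymp N^P$ for odd $P$. Below it, a polynomial test tells the tensors apart.
\end{itemize}
Results of the second kind do couple the landscapes, but they require at least $N$ times more patterns than the network can store. We show that the landscapes merge already at the Baldi--Venkatesh scale $K\asymp N^{P-1}$, where the tensors are still easy to distinguish, and that this scale is the threshold.

The paper is organized as follows. Section \ref{sec:gen} introduces the models and the load $\alpha=P!\,\gamma$. Then:
\begin{itemize}
\item Section \ref{sec:gauss} contains the main result, Theorem \ref{thm:main}. For $P\ge3$, Gaussian patterns and $\alpha\ge200$, the Hamiltonians can be coupled with a polynomially small relative error.
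\item Section \ref{sec:bool} shows that for Boolean patterns the relative error is $O(\alpha^{-1/2}\log\alpha)$.
\item Section \ref{sec:min} shows that the error is necessarily extensive for Gaussian patterns with $\alpha<1$, and for Boolean patterns with any finite $\alpha$.
\item Section \ref{sec:glass} shows that the representation fails for $P=2$, and draws its consequences for $P>2$.
\end{itemize}
The longer proofs are in the appendices.

We use an interpolation of the kind familiar from Guerra's work \cite{Guerra}, but test it against every Lipschitz function of the landscape. Transport bounds along such an interpolation appear in \cite{Bonis,LNP}. We also use the cumulant expansion of Nourdin and Peccati \cite{NP}, Malliavin's integration by parts, and Lata\l a's moment bounds \cite{Latala}. The main difficulty is that one pattern changes the landscape by an amount of order $N$, so it is not small compared with the Gaussian noise left near the end of the interpolation. We expand to order $\log^2N$ and let the patterns themselves supply the missing smoothness. Removing $r$ derivatives in this way costs a factor $\sqrt{r!}$, and for $P>2$ the remainder of the expansion gains this factor back.

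\section{Generalities}\label{sec:gen}

Fix $P\ge2$. Let $V$ be the Euclidean space of dimension $D=\binom NP$ whose coordinates are indexed by the $P$-element sets $I\subset\{1,\dots,N\}$. For $x\in\R^N$ put $x_I=\prod_{i\in I}x_i$ and $X(x)=(x_I)_I\in V$.

\begin{definition}
Let the patterns $\xi^1,\dots,\xi^K\in\R^N$ have independent entries, all standard Gaussian or all uniform on $\{\pm1\}$ (Boolean). The dense Hebbian network has Hamiltonian
\begin{equation}
H_N(\sigma)=-\frac1{N^{P-1}}\sum_{\mu=1}^K\sum_I\xi^\mu_I\sigma_I=-\frac{\sqrt K}{N^{P-1}}\la J,X(\sigma)\ra,
\qquad J=\frac1{\sqrt K}\sum_{\mu=1}^KX(\xi^\mu).
\end{equation}
Its load is $\alpha=\lim_{N\to\infty}KN/D\in(0,\infty)$, so that $K/N^{P-1}\to\gamma=\alpha/P!$.
\end{definition}

\begin{remark}
As in \cite{Gardner}, self-interactions are excluded. In \cite{AAAB} the interfering patterns are taken Gaussian and the pattern to be retrieved is Boolean. We add the latter in Corollary \ref{cor:ret}. The product structure of $\xi^\mu_I$ is kept throughout.
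\end{remark}

\begin{definition}
The $P$-spin SK model with the same covariance is
\begin{equation}
H_N^{\SK}(\sigma)=-\frac{\sqrt K}{N^{P-1}}\la G,X(\sigma)\ra,
\end{equation}
where $G$ is a standard Gaussian vector in $V$. The distance between the two landscapes is
\begin{equation}
\Delta_N=\inf\ N^{-(P+1)/2}\,\E\max_{\sigma\in\{\pm1\}^N}|\la J-G,X(\sigma)\ra|,
\end{equation}
where the infimum runs over all couplings of $\xi$ and $G$.
\end{definition}

The best possible value of $\E\max_\sigma|H_N-H_N^{\SK}|$ is $(\sqrt\gamma+o(1))N\Delta_N$. Since $\max_\sigma|H_N^{\SK}|$ is of order $\sqrt\gamma N$, the number $\Delta_N$ is a relative error.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|F\|_q=(\E|F|^q)^{1/q}$. Unless stated otherwise, constants $C$ may depend on $P$ and $\alpha$, and $N$ is large. Our upper bounds use the injective norm
\[
\|v\|_*=\sup_{|u|\le1}|\la v,X(u)\ra|\le|v|,\qquad v\in V,
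\]
which controls the whole ball $|\sigma|^2\le N$. In particular $\Delta_N\le N^{-1/2}\E\|J-G\|_*$ for every coupling.

By polarization, $u\mapsto\la v,X(u)\ra$ is $C_P\|v\|_*$-Lipschitz on the unit ball. So $\|v\|_*$ is at most twice the maximum over a fixed net of $e^{C_PN}$ unit vectors. Bounding this maximum by an $\ell^N$ norm gives, for any random $Z\in V$,
\begin{equation}\label{net}
\E\|Z\|_*\le\big(\E\|Z\|_*^N\big)^{1/N}\le C_P\sup_{|u|=1}\|\la Z,X(u)\ra\|_N .
\end{equation}
For $Z=G$ the right side is at most $C_P\sqrt N$.

\begin{definition}
With $G$ independent of $\xi$, the interpolating tensor is $J_t=\sqrt t\,J+\sqrt{1-t}\,G$. A smooth function $f:V\to\R$ is admissible if its derivatives of every positive order are bounded and $|\la\nabla f,v\ra|\le\|v\|_*$ for all $v$. In particular $|\nabla f|\le1$.
\end{definition}

\begin{lemma}\label{lem:dual}
Let $1/2\le t<1$, and suppose that $|\E f(J_t)-\E f(G)|\le b$ for every admissible $f$. Then some coupling of $\xi$ and $G$ satisfies
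\[
\E\|J-G\|_*\le2b+C_P\sqrt{(1-t)N}.
\]
\end{lemma}

\begin{proof}
By mollification and Kantorovich--Rubinstein duality, the laws of $J_t$ and $G$ are at transport distance at most $b$ for the cost $\|\cdot\|_*$. With Jensen's inequality this gives $\sqrt t\,\E\|J\|_*\le\E\|J_t\|_*\le b+C_P\sqrt N$. Hence
\[
\E\|J-J_t\|_*\le(1-\sqrt t)\E\|J\|_*+\sqrt{1-t}\,\E\|G\|_*\le b+C_P\sqrt{(1-t)N}.
\]
The triangle inequality gives the required coupling of $J$ and $G$. Finally, draw $\xi$ from its conditional law given $J$.
\end{proof}

\section{Gaussian patterns: the representation theorem}\label{sec:gauss}

In this section $P\ge3$, the patterns are Gaussian, and
\[
L=\lceil\log^2N\rceil,\qquad d=\frac{N^{P-1}}{(P-1)!},\qquad c_P=\frac{(P-2)^2}{4(P-1)}.
\]
Note that $d/K\to P/\alpha$ and $1/8\le c_P<P/4$.

\subsection{The streaming equation}

Let $x$ be a standard Gaussian vector in $\R^N$. For a polynomial $F(x)$ with Wiener chaos decomposition $F=\sum_{k\ge0}F_k$, put $\mathcal N^{-1}F=\sum_{k\ge1}F_k/k$. For smooth $g$ with bounded gradient, Gaussian integration by parts gives \cite{NPbook}
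\begin{equation}\label{cov}
\E[(F-\E F)\,g]=\E\la\nabla\mathcal N^{-1}F,\nabla g\ra .
\end{equation}

\begin{definition}
The polynomials $\Gamma_r(x)\in V^{\otimes(r+1)}$ are defined by
\begin{equation}
\Gamma_0=X,\qquad\Gamma_{r+1}=\sum_{i=1}^N\partial_i\mathcal N^{-1}\Gamma_r\otimes\partial_iX .
\end{equation}
We write $\kappa_n\in V^{\otimes n}$ for the $n$-th cumulant tensor of $X(x)$, and set
\[
R=K^{-(L+1)/2}\sum_{\mu=1}^K\big(\Gamma_L(\xi^\mu)-\E\Gamma_L\big).
\]
\end{definition}

\begin{lemma}\label{lem:stream}
For admissible $f$ and $0<t<1$,
\begin{equation}\label{stream}
2\frac{\mathrm d}{\mathrm dt}\E f(J_t)=\sum_{r=2}^L\frac{(t/K)^{(r-1)/2}}{r!}\,\E\la\kappa_{r+1},\nabla^{r+1}f(J_t)\ra+t^{(L-1)/2}\,\E\la R,\nabla^{L+1}f(J_t)\ra .
\end{equation}
\end{lemma}

\begin{proof}
After an integration by parts in $G$, the left side equals
\[
(tK)^{-1/2}\sum_\mu\E\la\Gamma_0(\xi^\mu),\nabla f(J_t)\ra-\E\operatorname{tr}\nabla^2f(J_t).
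\]
Applying \eqref{cov} in the variable $\xi^\mu$ gives
\[
\E\la\Gamma_r(\xi^\mu)-\E\Gamma_r,\nabla^{r+1}f(J_t)\ra=\sqrt{t/K}\ \E\la\Gamma_{r+1}(\xi^\mu),\nabla^{r+2}f(J_t)\ra .
\]
Use this for $r=0,\dots,L-1$. We have $\E\Gamma_0=0$, and $\E\Gamma_1=\Id$ cancels the trace. By the formula of Nourdin and Peccati \cite{NP}, for every $\theta\in V$ the cumulant of order $r+1$ of $\la\theta,X\ra$ is $r!\,\la\E\Gamma_r,\theta^{\otimes(r+1)}\ra$. So the symmetrization of $\E\Gamma_r$ is $\kappa_{r+1}/r!$, and \eqref{stream} follows.
\end{proof}

\subsection{Control of the streaming}

Three estimates are needed. The first concerns the cumulants. Define the Hermite tensors by
\[
e^{\la\theta,G\ra-|\theta|^2/2}=\sum_{r\ge0}\frac1{r!}\la\theta^{\otimes r},\He_r(G)\ra .
\]
For $T\in V^{\otimes(r+1)}$, let $T[\He_r(G)]\in V$ be the contraction over the last $r$ factors. For later use, let $m_n=\E X(\xi)^{\otimes n}$ be the moment tensor of a \emph{Boolean} pattern.

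\begin{lemma}\label{lem:diag}
For every $n\ge2$ we have $|\kappa_n|\le(nP)^{nP/2}N^{nP/4}$. For every $r\ge2$, with a constant depending only on $P$ and $r$,
\begin{align}
\E\|\kappa_{r+1}[\He_r(G)]\|_*&\le C\sqrt N\,\big(N^{(P-1)/2-c_P}\big)^{r-1},\label{kap}\\
\E\|m_{r+1}[\He_r(G)]\|_*&\le C\sqrt N\,\big(N^{(P-1)/2}\big)^{r-1}.\label{mom}
\end{align}
\end{lemma}

The second estimate is the factorial gain in the remainder.

\begin{lemma}\label{lem:rem}
For large $N$,
\[
\|\Gamma_L\|_2^2\le\frac{2D}{L!}\Big(\frac d{P-2}\Big)^L .
\]
\end{lemma}

The third says that derivatives can be removed at essentially the Gaussian price, even when almost no Gaussian noise is left. Its constant does not depend on $P$.

\begin{proposition}\label{prop:smooth}
Let $\alpha\ge200$ and let $N$ be large. Let $1\le r\le L$ and $0<t\le1-N^{-P}$. For every polynomial $F(\xi)\in V^{\otimes(r+1)}$ of degree at most $Pr$ and every admissible $f$,
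\[
t^{r/2}\,\big|\E\la F,\nabla^{r+1}f(J_t)\ra\big|\le(10r)^{r/2}\|F\|_2 .
\]
\end{proposition}

These statements are proved in Appendices \ref{app:diag}, \ref{app:rem} and \ref{app:smooth}. Together they give the main result.

\begin{theorem}\label{thm:main}
Let $P\ge3$, let the patterns be Gaussian, and let $\alpha\ge200$. There is a coupling of $\xi$ and $G$ such that
\begin{equation}
\E\sup_{\sigma\in\R^N,\ |\sigma|^2\le N}\big|H_N(\sigma)-H_N^{\SK}(\sigma)\big|\le C\,N^{1-c_P}\log N .
\end{equation}
In particular $\Delta_N\to0$. For $P\ge7$ the right side itself tends to zero.
\end{theorem}

\begin{proof}
Put $\varepsilon=N^{-c_P}$ and $t_1=1-\varepsilon^2\le1-N^{-P}$. We integrate \eqref{stream} over $(0,t_1)$ and split the terms into three groups.

\emph{Orders $2\le r\le10$.} Integrating by parts $r$ times in $G$,
\[
\E\la\kappa_{r+1},\nabla^{r+1}f(J_t)\ra=(1-t)^{-r/2}\,\E\la\kappa_{r+1}[\He_r(G)],\nabla f(J_t)\ra .
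\]
By \eqref{kap} and admissibility, the $r$-th term of \eqref{stream} is at most $C\sqrt N\varepsilon^{r-1}(1-t)^{-r/2}$ in absolute value. Its integral is at most $C\sqrt N\varepsilon\log N$.

\emph{Orders $11\le r\le L$.} Apply Proposition \ref{prop:smooth} to the constant $F=\kappa_{r+1}$. By the first bound of Lemma \ref{lem:diag}, the $r$-th term is at most
\[
t^{-1/2}K^{-(r-1)/2}(10r)^{r/2}|\kappa_{r+1}|\le t^{-1/2}N^{P/2}\big(L^CN^{-(P-2)/4}\big)^{r-1}.
\]
Since $10(P-2)>3P$, the sum of their integrals is $O(N^{-P/4})$.

\emph{The remainder.} The degree of $R$ is at most $P+L(P-2)\le PL$. By independence, $\|R\|_2^2\le K^{-L}\|\Gamma_L\|_2^2$. Lemma \ref{lem:rem} and $L!\ge(L/e)^L$ give
\[
(10L)^L\|R\|_2^2\le2D\Big(\frac{10e\,d}{(P-2)K}\Big)^L\le2D\,2^{-L},
\]
because the ratio in parentheses tends to $10eP/((P-2)\alpha)\le30e/200<1/2$. By Proposition \ref{prop:smooth}, the integral of the last term of \eqref{stream} decays faster than every power of $N$.

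Altogether $|\E f(J_{t_1})-\E f(G)|\le C\sqrt N\varepsilon\log N$ for every admissible $f$. Lemma \ref{lem:dual} gives a coupling with $\E\|J-G\|_*\le C\sqrt N\varepsilon\log N$. The supremum in the statement equals $\sqrt K\,N^{1-P/2}\|J-G\|_*\le C\sqrt N\|J-G\|_*$. Finally, $c_P\ge25/24$ for $P\ge7$.
\end{proof}

\section{Boolean patterns: an approximate representation}\label{sec:bool}

Boolean patterns cannot be moved infinitesimally, so the mechanism behind Proposition \ref{prop:smooth} is not available. We stop the interpolation while the Gaussian noise can still hide one pattern.

\begin{theorem}\label{thm:bool}
Let $P\ge3$ and let the patterns be Boolean. There are $\alpha_1$ and $C$, depending only on $P$, such that for $\alpha\ge\alpha_1$,
\[
\limsup_{N\to\infty}\Delta_N\le C\,\frac{\log\alpha}{\sqrt\alpha}.
\]
\end{theorem}

\begin{proof}
In this proof the constants do not depend on $\alpha$. Let $A\ge1$ be a large constant, $\alpha\ge2A$ and $t\le t_1=1-A/\alpha$. Put $\varepsilon=\sqrt{1-t}$ and $\lambda=\sqrt t/\varepsilon$, so that $\lambda^2\le\alpha/A$. Let $a=X(\xi^1)/\sqrt K$, write $\E_a$ for the average over $a$ alone, and set
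\[
\Lambda=\exp\big(\lambda\la a,G\ra-\lambda^2|a|^2/2\big).
\]
By symmetry among the patterns,
\[
2\frac{\mathrm d}{\mathrm dt}\E f(J_t)=\E\la t^{-1/2}Ka-\varepsilon^{-1}G,\nabla f(J_t)\ra .
\]
The substitution $G\mapsto G-\lambda a$ produces the density $\Lambda$ and removes $a$ from the argument of $f$. The right side becomes $\E\la Z,\nabla f(J_t-\sqrt t\,a)\ra$, which is at most $\E\|Z\|_*$ in absolute value. Here
\begin{equation}\label{Z}
Z=\E_a\big[\big(t^{-1/2}Ka-\varepsilon^{-1}(G-\lambda a)\big)\Lambda\big]
=\Big(\frac1{\sqrt t}+\frac\lambda{\varepsilon K}\Big)Z_1+\frac1\varepsilon\Big(1-\E_a\Lambda+\frac{\lambda^2}K\Big)G,
\end{equation}
with
\begin{equation}\label{Z1}
Z_1=K\E_a[a\Lambda]-\lambda G=\sum_{r\ge2}\frac{\lambda^r}{r!\,K^{(r-1)/2}}\,m_{r+1}[\He_r(G)].
\end{equation}

Let $a'$ be an independent copy of $a$. Then $y=\lambda^2\la a,a'\ra=\lambda^2e_P(z)/K$, where $z$ is uniform on $\{\pm1\}^N$ and $e_P$ is the elementary symmetric polynomial. Put $s=N^{-1/2}\sum_iz_i$ and $\vartheta=\lambda^2N^{1-P/2}/\alpha$. Every power sum of $z$ is $\sqrt Ns$ or $N$, so Newton's identities give $|y|\le C\vartheta(1+|s|^P)$. Since $|s|\le\sqrt N$, this is at most $(1+s^2)/8$ if $A$ is large. By Hoeffding's inequality for $s$,
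\begin{equation}\label{ymom}
\E\big[|y|^ne^{|y|}\big]\le C_n\vartheta^n .
\end{equation}
As $\E y=0$, we get $\E(\E_a\Lambda-1)^2=\E[e^y-1-y]\le C\vartheta^2\to0$. By \eqref{net} and Cauchy--Schwarz, the last term of \eqref{Z} has expected injective norm $o(\sqrt N)$, uniformly in $t\le t_1$.

By \eqref{mom}, each term of \eqref{Z1} with $r\le6$ has expected injective norm at most
\[
C\sqrt N\lambda^r\alpha^{-(r-1)/2}\le C\lambda^2\sqrt{N/\alpha}.
\]
By orthogonality of the Hermite tensors and \eqref{ymom}, the sum of the other terms has squared $L^2$ norm
\[
\frac{K^2}{\lambda^2}\,\E\sum_{r\ge7}\frac{y^{r+1}}{r!}\le\frac{CK^2\vartheta^8}{\lambda^2}\le C\lambda^2\Big(\frac{\lambda^2}\alpha\Big)^6N^{6-2P}\le\frac{C\lambda^4}\alpha .
\]
Therefore $\E\|Z\|_*\le C(1-t)^{-1}\sqrt{N/\alpha}+o(\sqrt N)$. Integrate over $(0,t_1)$ and apply Lemma \ref{lem:dual}.
\end{proof}

\section{Information-theoretic analysis of the minimal storage}\label{sec:min}

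A spin glass landscape has $D$ independent degrees of freedom, while the network has $KN$. This count limits every possible coupling.

\begin{theorem}\label{thm:lower}
Let $P\ge2$.
\begin{enumerate}
\item For Gaussian patterns and $\alpha<1$, we have $\liminf_N\Delta_N>0$.
\item For Boolean patterns and every $\alpha$, we have $\liminf_N\Delta_N\ge c\,2^{-\alpha}$, where $c>0$ depends only on $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
The Bohnenblust--Hille inequality on the Boolean cube \cite{DMP} states that
\[
\Big(\sum_I|v_I|^{2P/(P+1)}\Big)^{(P+1)/(2P)}\le C_P\max_{\sigma\in\{\pm1\}^N}|\la v,X(\sigma)\ra| .
\]
By H\"older's inequality,
\[
\frac1D\sum_I|v_I|\le C_PN^{-(P+1)/2}\max_\sigma|\la v,X(\sigma)\ra|.
\]
So it suffices to bound $\eta=D^{-1}\sum_I\E|J_I-G_I|$ from below, for an arbitrary coupling.

We use Shannon's lower bound \cite{CT}. If $D^{-1}\sum_I\E|G_I-Y_I|\le\rho$, then the mutual information and the differential entropies satisfy
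\begin{equation}\label{shannon}
\mathrm I(G;Y)\ge h(G)-h(G-Y)\ge D\log\frac{\sqrt{2\pi e}}{2e\rho}\ge D\log\frac1{2\rho},
\end{equation}
since the Laplace law maximizes entropy for a given first absolute moment.

For Boolean patterns take $Y=J$. Then $\mathrm I(G;J)\le KN\log2$, so $2\eta\ge2^{-KN/D}$.

For Gaussian patterns let $\xi'=\sqrt{1-\varepsilon^2}\,\xi+\varepsilon\zeta$, where $\zeta$ is standard Gaussian and independent of $(\xi,G)$. Let $Y$ be the Hebbian tensor built from $\xi'$. By data processing, $\mathrm I(G;Y)\le\mathrm I(\xi;\xi')=KN\log(1/\varepsilon)$. Moreover
\[
\E(J_I-Y_I)^2=2-2(1-\varepsilon^2)^{P/2}\le P\varepsilon^2.
\]
Thus \eqref{shannon} gives $2(\eta+\sqrt P\varepsilon)\ge\varepsilon^{KN/D}$. If $\alpha<1$, fix $\varepsilon$ so small that $\varepsilon^\alpha>4\sqrt P\varepsilon$. Then $\eta\ge\sqrt P\varepsilon$ for large $N$.
\end{proof}

\begin{remark}
For Gaussian patterns, Theorems \ref{thm:main} and \ref{thm:lower} place the onset of the representation between $1$ and $200$ stored entries per synapse, for all $P\ge3$. They also show that the usual replacement of Boolean by Gaussian patterns matters at the level of landscapes: for $\alpha\ge200$, the distance $\Delta_N$ tends to zero for one model and not for the other.
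\end{remark}

\section{The glassiness of the landscape}\label{sec:glass}

\subsection{Case $P=2$ (Hopfield network)}

In \cite{AAAB,BGGT} the pairwise network is distinguished by its soft component. For landscapes, the obstruction is spectral.

\begin{theorem}
For $P=2$, either kind of patterns and every $\alpha$, we have $\liminf_N\Delta_N>0$.
\end{theorem}

\begin{proof}
View $v\in V$ as a symmetric matrix with zero diagonal. By multilinearity, polarization and Grothendieck's inequality,
\[
\max_{\sigma\in\{\pm1\}^N}|\la v,X(\sigma)\ra|\ge c\max_{O\text{ orthogonal}}\sum_{i,j}v_{ij}O_{ij}=c\operatorname{tr}\sqrt{v^2}
\]
for an absolute $c>0$. For $v=J-G$, Lidskii's inequality bounds this trace from below by $\sum_i|\lambda_i(J)-\lambda_i(G)|$, with the eigenvalues listed in increasing order. So for every bounded $1$-Lipschitz function $\varphi$,
\[
\Delta_N\ge\frac cN\Big|\E\operatorname{tr}\varphi(J/\sqrt N)-\E\operatorname{tr}\varphi(G/\sqrt N)\Big| .
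\]
The spectral law of $G/\sqrt N$ tends to the semicircle law. That of $J/\sqrt N$ tends to a centered and rescaled Marchenko--Pastur law, whose third moment is $\gamma^{-1/2}\ne0$. Choose $\varphi$ to separate these two laws.
\end{proof}

\subsection{Case $P>2$ (dense network)}

Under the coupling of Theorem \ref{thm:main}, put
\[
\omega_N=\max_{\sigma\in\{\pm1\}^N}|H_N(\sigma)-H_N^{\SK}(\sigma)|.
\]
Then $\E\omega_N=o(N)$ for all $P\ge3$, and $\E\omega_N\to0$ for $P\ge7$.

\begin{corollary}\label{cor:glass}
The network and the spin glass satisfy the following comparisons, simultaneously for all inverse temperatures $\beta\ge0$.
\begin{enumerate}
\item On every nonempty set of configurations, even one depending on the disorder, their log-partition functions differ by at most $\beta\omega_N$.
\item For any two configurations, the minimum over connecting spin-flip paths of the maximal energy differs by at most $\omega_N$.
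\item The Gibbs probabilities of every configuration agree up to a factor $e^{\pm2\beta\omega_N}$.
\item For every $k$, the $k$-th eigenvalues of the heat-bath Glauber generators agree up to a factor $e^{\pm2\beta\omega_N}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The weights $w=e^{-\beta H}$ agree up to $e^{\pm\beta\omega_N}$, which gives the first three claims. The Rayleigh quotient of the dynamics is
\[
\sum_{\sigma\sim\sigma'}\frac{(\varphi(\sigma)-\varphi(\sigma'))^2}{w(\sigma)^{-1}+w(\sigma')^{-1}}\Big/\sum_\sigma w(\sigma)\varphi(\sigma)^2 .
\]
Its numerator and denominator each change by a factor at most $e^{\pm\beta\omega_N}$. The min-max principle gives the last claim.
\end{proof}

\begin{remark}
No ansatz on the overlaps has been made. For $P\ge7$, the joint laws of the overlaps of any fixed number of replicas in the two models are at total variation distance $o(1)$. In this range the network therefore breaks replica symmetry exactly as the spin glass does, whatever the number of steps. The fluctuations of the total free energy also agree up to $o(1)$.
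\end{remark}

We now add the pattern to be retrieved.

\begin{corollary}\label{cor:ret}
In the setting of Theorem \ref{thm:main}, store one further independent Boolean pattern $\xi^0$. Let $\widetilde H_N$ be the resulting Hamiltonian, and let $m(\sigma)=\la\xi^0,\sigma\ra/N$. Uniformly on $\{\pm1\}^N$,
\begin{equation}
\widetilde H_N(\sigma)=-\frac N{P!}\,m(\sigma)^P+H_N^{\SK}(\sigma)+O(1+\omega_N),
\end{equation}
with $G$ independent of $\xi^0$. If moreover $\alpha\le P/(3\log(eP))$, then with probability tending to one $\xi^0$ is surrounded by an energy barrier of order $N$.
\end{corollary}

\begin{proof}
The new pattern contributes $-N^{1-P}\sum_I\xi_I^0\sigma_I=-Nm^P/P!+O(1)$, which gives the first claim.

On the Hamming sphere of radius $\lfloor N/P\rfloor$ around $\xi^0$, this term exceeds its value at $\xi^0$ by at least $(1-e^{-2}-o(1))N/P!$. The sphere has at most $(eP)^{N/P}$ points, and each $H_N^{\SK}(\sigma)$ has variance $(\alpha+o(1))N/(P!)^2$. So with high probability $H_N^{\SK}(\xi^0)=o(N)$, while on the sphere
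\[
H_N^{\SK}\ge-\frac N{P!}\Big(\sqrt{2\alpha\log(eP)/P}+o(1)\Big).
\]
It remains to note that $\sqrt{2/3}<1-e^{-2}$.
\end{proof}

For large $P$ the interval $200\le\alpha\le P/(3\log(eP))$ is nonempty. The representation then holds at loads where $\xi^0$ is retrieved in the sense of Newman \cite{Newman}.

\section{Conclusions and outlooks}

With Gaussian patterns and a bounded number of stored entries per synapse, the interference in a dense network is already a $P$-spin glass at every configuration. The distinction drawn in \cite{AAAB} between pairwise and dense networks thus extends from free energies to entire landscapes. The finer comparison also reveals a threshold in the load and a dependence on the law of the patterns.

Three questions remain open. We have not located the threshold within $[1,200]$, although the count of degrees of freedom suggests $\alpha=1$. We do not claim that the exponent $c_P$ is optimal. For Boolean patterns, the limiting error lies between the orders $2^{-\alpha}$ and $\alpha^{-1/2}\log\alpha$, and we have not determined its decay.

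\appendix

\section{Proof of Lemma \ref{lem:diag}}\label{app:diag}

A \emph{diagram} on $n$ rows is a perfect matching $\mathfrak g$ of $\{0,\dots,n-1\}\times\{1,\dots,P\}$ with no pair inside a row. It is \emph{connected} if the multigraph it induces on the rows is connected. Let $T_{\mathfrak g}\in(\R^N)^{\otimes nP}$ have entry $1$ when all matched indices are equal, and $0$ otherwise.

Identify each set $I$ with its increasing tuple. By Wick's formula, the entries of $\E X(x)^{\otimes n}$ are the corresponding entries of $\sum_{\mathfrak g}T_{\mathfrak g}$. Those of $\kappa_n$ are obtained by keeping only connected diagrams \cite{PT}. The entries of $m_n$ are $0$ or $1$ and do not exceed the Gaussian moments. There are at most $(nP)^{nP/2}$ diagrams, and $|T_{\mathfrak g}|=N^{nP/4}$. This proves the first claim.

For a tensor $T$ of order $r$ and a partition $\pi$ of $\{1,\dots,r\}$, let $\|T\|_\pi$ be the supremum of $\la T,\bigotimes_{B\in\pi}a_B\ra$ over unit tensors $a_B$ on the factors in $B$. Lata\l a's inequality \cite{Latala}, in the form of \cite[Theorem 1.3]{AW}, gives for symmetric $T$ and $q\ge2$
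\begin{equation}\label{latala}
\|\la T,\He_r(G)\ra\|_q\le C_r\sum_\pi q^{|\pi|/2}\|T\|_\pi .
\end{equation}
We apply it with $q=N$ to the contraction of $\kappa_{r+1}$ or $m_{r+1}$ with $X(u)$ in row $0$, where $|u|=1$. Put $\bar u=(|u_i|)_i$. In absolute value, the entries of this contraction are dominated by those of the corresponding sum of the nonnegative tensors $T_{\mathfrak g}(\bar u^{\otimes P},\cdot)$. The same domination then holds for the partition norms.

Fix $\mathfrak g$ and $\pi$. Let $h_B$ be the number of pairs with both ends in the rows of $B$, and let $h=\sum_Bh_B$. We claim that
\[
\|T_{\mathfrak g}(\bar u^{\otimes P},\cdot)\|_\pi\le N^{h/2}.
\]
Indeed, each internal pair takes a partial trace of some $a_B$, which multiplies its Euclidean norm by at most $\sqrt N$. All other pairs join distinct tensors. Merge these tensors two at a time, contracting all pairs between them. By Cauchy--Schwarz, the norm after each merger is at most the product of the two norms.

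By \eqref{net} and \eqref{latala}, it remains to bound $N^{(|\pi|+h)/2}$. Exactly $P$ pairs meet row $0$, so $h\le(r-1)P/2$. A singleton block has $h_B=0$.

For an arbitrary diagram and $|B|\ge2$, we have $h_B\le P|B|/2\le P(|B|-1)$. Summing over blocks gives $|\pi|\le r-h/P$. As $P\ge3$,
\[
|\pi|+h\le r+\frac{(r-1)(P-1)}2\le1+(r-1)(P-1).
\]
This proves \eqref{mom}.

In a connected diagram at least one pair leaves each block. So for $|B|\ge2$,
\[
h_B\le\Big\lfloor\frac{P|B|-1}2\Big\rfloor\le(P-1)(|B|-1).
\]
The last step is an equality for $|B|=2$, and otherwise follows from $(P-2)(|B|-2)\ge1$. Hence $|\pi|\le r-h/(P-1)$, and
\[
|\pi|+h\le r+\frac{P-2}{P-1}\cdot\frac{(r-1)P}2=1+(r-1)(P-1-2c_P).
\]
This proves \eqref{kap}.\qed

\section{Proof of Lemma \ref{lem:rem}}\label{app:rem}

The entry of $\Gamma_L$ indexed by $(I_0,\dots,I_L)$ is $\mathcal A_{I_L}\cdots\mathcal A_{I_1}x_{I_0}$, where
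\[
\mathcal A_IF=\sum_{i\in I}x_{I\setminus\{i\}}\,\partial_i\mathcal N^{-1}F .
\]
Fix $I_0,\dots,I_{n-1}$, and let $F$ be the corresponding entry of $\Gamma_{n-1}$. It depends only on the variables in $U=I_0\cup\dots\cup I_{n-1}$. Both $|U|$ and the degree of $F$ are at most $PL$. If $I_n$ is disjoint from $U$, then $\mathcal A_{I_n}F=0$. Call step $n$ \emph{fresh} if $|I_n\cap U|=1$, and \emph{stale} if $|I_n\cap U|\ge2$.

In a fresh step only one term of $\mathcal A_IF$ survives, and its monomial factor consists of new variables. The step therefore raises every chaos order by exactly $P-2$, and
\begin{equation}\label{fresh}
\sum_{I\text{ fresh}}\|\mathcal A_IF\|_2^2\le d\sum_i\|\partial_i\mathcal N^{-1}F\|_2^2=d\sum_{k\ge1}\frac{\|F_k\|_2^2}k .
\end{equation}

A stale step lowers chaos orders by at most $P$. There are at most $|U|^2N^{P-2}$ stale choices. On polynomials of degree $k$, multiplication by a coordinate has $L^2$ operator norm at most $2\sqrt{k+1}$. Hence
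\begin{equation}\label{stale}
\sum_{I\text{ stale}}\|\mathcal A_IF\|_2^2\le L^CN^{P-2}\|F\|_2^2 .
\end{equation}

Now prescribe which steps are stale, and let $j$ be their number. Before step $n$, every chaos order present is at least
\[
P+(n-1)(P-2)-(2P-2)j\ge(P-2)(n-4j),
\]
where we used $P\ge3$. By \eqref{fresh}, summing over a fresh step $n$ multiplies the squared norm by at most
\[
w_n=\frac d{\max\{1,(P-2)(n-4j)\}} .
\]
Since $w_n\ge d/(PL)$, \eqref{stale} shows that a stale step multiplies it by at most $w_nL^C/N$. Moreover,
\[
\prod_{n=1}^Lw_n\le\frac{(PL)^{4j}}{L!}\Big(\frac d{P-2}\Big)^L .
\]
Summing over the $D$ choices of $I_0$ and over the sets of stale steps, we obtain
\[
\|\Gamma_L\|_2^2\le\frac D{L!}\Big(\frac d{P-2}\Big)^L\sum_{j=0}^L\binom Lj\Big(\frac{L^C}N\Big)^j .
\]
The last sum is $(1+L^C/N)^L=1+o(1)$.\qed

\section{Proof of Proposition \ref{prop:smooth}}\label{app:smooth}

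We first show that small motions of the patterns can move $J$ in any direction. Define $\Theta_\mu:\R^N\to\R^N$, $B_\mu:V\to\R^N$ and $M:V\to V$ by
\[
\Theta_\mu=\Id-\frac{\xi^\mu(\xi^\mu)^{\mathsf T}}N,\qquad
B_\mu v=\frac1{\sqrt{PK}}\,\Theta_\mu\nabla\la v,X\ra(\xi^\mu),\qquad
M=\sum_{\mu=1}^KB_\mu^{\mathsf T}B_\mu .
\]
These are polynomials in $\xi$ of degrees at most $2$, $P+1$ and $2P+2$. The factor $\Theta_\mu$ suppresses radial motions, which would cost a factor $P$ in the load. Below, $F$ is a polynomial in $(\xi,G)$ with values in a tensor power of $V$, and all operators act on the last factor.

The next lemma is a bound of Bai--Yin type (compare \cite{Tik}). We need it only on polynomials of low degree, where it has a direct proof.

\begin{lemma}\label{lem:M}
Let $\alpha\ge200$ and let $N$ be large. If $F$ has degree at most $L^3$, then
\[
\|(\Id-M)F\|_2\le\frac3{20}\|F\|_2,\qquad
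\Big(\sum_\mu\|\Theta_\mu B_\mu F\|_2^2\Big)^{1/2}\le\frac{11}{10}\|F\|_2 .
\]
\end{lemma}

\begin{proof}
All $o(1)$ terms are uniform in $F$.

\emph{Step 1: a typical event.} Let $\Omega$ be the event that, for all $i,\mu,\nu$,
\[
|\xi_i^\mu|\le N^{1/8},\qquad|\la\xi^\mu,\xi^\nu\ra-N\delta_{\mu\nu}|\le N^{3/4}.
\]
Standard tail bounds give $\mathbb P(\Omega^c)\le e^{-N^{1/5}}$. For a vector-valued polynomial $Q$ of degree $n$, Gaussian hypercontractivity gives $\|Q\|_4\le3^{n/2}\|Q\|_2$. Thus $\|Q\mathbf 1_{\Omega^c}\|_2\le3^{n/2}\mathbb P(\Omega^c)^{1/4}\|Q\|_2$, and
\begin{equation}\label{trunc}
\|Q\|_2\le(1+o(1))\|Q\mathbf 1_\Omega\|_2\qquad\text{if }\deg Q\le3L^3 .
\end{equation}

\emph{Step 2: a few patterns at a time.} We claim that on $\Omega$,
\begin{equation}\label{few}
\sum_{\mu\in S}|B_\mu v|^2\le\Big(\frac1\alpha+o(1)\Big)|v|^2\qquad\text{for all $v$ and all $|S|\le2L^3$}.
\end{equation}
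Let $x=\xi^\mu$, $y=\xi^\nu$ and $z_k=x_ky_k$. Then $B_\mu B_\nu^{\mathsf T}=(PK)^{-1}\Theta_\mu W\Theta_\nu$, where
\[
W_{ii}=e_{P-1}(z^{(i)}),\qquad W_{ij}=y_ix_j\,e_{P-2}(z^{(i,j)})\quad(i\ne j),
\]
and superscripts denote deleted coordinates. On $\Omega$ we have $\|\Theta_\mu\|_{\rm op}\le1$ and $|z_k|\le N^{1/4}$.

If $\mu=\nu$, the $z_k$ are nonnegative and sum to $(1+o(1))N$. So $e_k=(1+o(1))N^k/k!$ for $k\le P$, uniformly over the deleted coordinates. Therefore, in operator norm,
\[
W=d\,\big(\Id+(P-1)xx^{\mathsf T}/N+o(1)\big).
\]
Since $|\Theta_\mu x|=o(\sqrt N)$ and $d/(PK)\to1/\alpha$, we get $\|B_\mu B_\mu^{\mathsf T}\|_{\rm op}\le1/\alpha+o(1)$.

If $\mu\ne\nu$, the $k$-th power sum of $z$ is $O(N^{3k/4})$ for every $1\le k\le P$, also after deleting two coordinates. Newton's identities give $e_k=O(N^{3k/4})$. Hence
\[
\|W\|_{\rm op}\le CN^{3(P-1)/4}+CN^{1+3(P-2)/4}\le CN^{P-1-1/4},
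\]
where the last step uses $P\ge3$. So $\|B_\mu B_\nu^{\mathsf T}\|_{\rm op}\le CN^{-1/4}$.

The block matrix $(B_\mu B_\nu^{\mathsf T})_{\mu,\nu\in S}$ therefore has norm at most $1/\alpha+o(1)+C|S|N^{-1/4}$. This proves \eqref{few}.

\emph{Step 3: all the patterns.} Let $\deg F\le2L^3$, and let $\E_\mu$ be the average over $\xi^\mu$. The Efron--Stein decomposition is the orthogonal sum
\[
F=\sum_SF_S,\qquad F_S=\prod_{\mu\in S}(1-\E_\mu)\prod_{\mu\notin S}\E_\mu\,F .
\]
Each $F_S$ has degree at most $2L^3$, and $F_S=0$ if $|S|>2L^3$.

For fixed $\mu$, the terms $B_\mu F_S$ with $S\ni\mu$ are orthogonal. Indeed, two such sets differ at some $\nu\ne\mu$, and $B_\mu$ does not depend on $\xi^\nu$. By \eqref{trunc} and \eqref{few},
\begin{equation}\label{exc}
\sum_\mu\|B_\mu(1-\E_\mu)F\|_2^2=\sum_S\sum_{\mu\in S}\|B_\mu F_S\|_2^2\le\Big(\frac1\alpha+o(1)\Big)\|F\|_2^2 .
\end{equation}

For deterministic $v$ we have $\E|\nabla\la v,X\ra|^2=P|v|^2$. By Euler's identity, $\Theta_\mu$ subtracts from this gradient the vector $P\la v,X(\xi^\mu)\ra\xi^\mu/N$, whose $L^2$ norm is $O(N^{-1/2})|v|$. So $\E|B_\mu v|^2=(1+o(1))|v|^2/K$, and
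\begin{equation}\label{vac}
\sum_\mu\|B_\mu\E_\mu F\|_2^2=(1+o(1))\sum_S\Big(1-\frac{|S|}K\Big)\|F_S\|_2^2=(1+o(1))\|F\|_2^2 .
\end{equation}

By \eqref{exc}, \eqref{vac} and the triangle inequality, the quantity
\[
(\E\la F,MF\ra)^{1/2}=\Big(\sum_\mu\|B_\mu F\|_2^2\Big)^{1/2}
\]
differs from $\|F\|_2$ by at most $(\alpha^{-1/2}+o(1))\|F\|_2$. With \eqref{trunc} and $\|\Theta_\mu\|_{\rm op}\le1$ on $\Omega$, this gives the second claim of the lemma.

It also shows that the compression of the self-adjoint operator $\Id-M$ to polynomials of degree at most $2L^3$ has norm at most $2\alpha^{-1/2}+\alpha^{-1}+o(1)<3/20$. If $\deg F\le L^3$, then $(\Id-M)F$ belongs to this space. This gives the first claim.
\end{proof}

We now prove the proposition. For a polynomial vector field $U$ in the Gaussian variables $g=(\xi,G)$, let $\nabla^*U=\la g,U\ra-\operatorname{div}U$. The operator $\nabla^*$ is adjoint to the gradient. It maps chaos order $k$ to order $k+1$ with norm $\sqrt{k+1}$, so
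\begin{equation}\label{div}
\|\nabla^*U\|_2\le\sqrt{1+\deg U}\,\|U\|_2 .
\end{equation}

Given $F$, define vector fields $U_0,\dots,U_L$, which carry all the tensor indices of $F$ but the last. For $k<L$, the field $U_k$ has only $\xi$-components. The field $U_L$ has only a $G$-component. They are
\[
(U_k)_{\xi^\mu}=P^{-1/2}\,\Theta_\mu B_\mu(\Id-M)^kF,\qquad
(U_L)_G=\sqrt{\frac t{1-t}}\,(\Id-M)^LF .
\]
The derivative of $J_t$ along $U_k$ is $\sqrt t\,M(\Id-M)^kF$ for $k<L$, and $\sqrt t\,(\Id-M)^LF$ for $k=L$. These add up exactly to $\sqrt t\,F$. Writing $\mathcal B_kF=\nabla^*U_k$, the chain rule gives, for $F$ with values in $V^{\otimes(n+1)}$,
\begin{equation}\label{ibp}
\sqrt t\ \E\la F,\nabla^{n+1}f(J_t)\ra=\sum_{k=0}^L\E\la\mathcal B_kF,\nabla^nf(J_t)\ra .
\end{equation}

If $\deg F+3P(k+1)\le L^3$, then Lemma \ref{lem:M} and a count of degrees give
\begin{equation}\label{Uk}
\|U_k\|_2\le\frac{11}{10}\,\frac{6^{-k}}{\sqrt P}\,\|F\|_2,\qquad
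\deg\mathcal B_kF\le1+\deg U_k\le\deg F+3P(k+1).
\end{equation}
For $k=L$ we used that $N^{P/2}(3/20)^L\le P^{-1/2}6^{-L}$ when $N$ is large.

Start from $\deg F\le Pr$ and apply \eqref{ibp} $r$ times. Since $|\nabla f|\le1$,
\[
t^{r/2}\big|\E\la F,\nabla^{r+1}f(J_t)\ra\big|\le\sum_{k_1,\dots,k_r=0}^L\|\mathcal B_{k_r}\cdots\mathcal B_{k_1}F\|_2 .
\]
Put $s=k_1+\dots+k_r$. All degrees met in the corresponding term are at most $4P(r+s)\le4P(L+L^2)\le L^3$. By \eqref{div} and \eqref{Uk}, the term is at most
\[
\Big(\frac{11}{10\sqrt P}\Big)^r\big(4P(r+s)\big)^{r/2}\,6^{-s}\|F\|_2\le\Big(\frac{11}5\Big)^rr^{r/2}\Big(\frac{\sqrt e}6\Big)^s\|F\|_2,
\]
where we used $(1+s/r)^r\le e^s$. Summing the $r$ geometric series gives the bound
\[
\Big(\frac{11/5}{1-\sqrt e/6}\Big)^rr^{r/2}\|F\|_2\le(10r)^{r/2}\|F\|_2,
\]
since the constant in parentheses is less than $3.04<\sqrt{10}$.\qed

\begin{thebibliography}{99}

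\bibitem{AW} R. Adamczak, P. Wolff, \emph{Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order}, Probab. Theory Relat. Fields \textbf{162} (2015).

\bibitem{AAAB} L. Albanese, F. Alemanno, A. Alessandrelli, A. Barra, \emph{Replica symmetry breaking in dense neural networks}, arXiv:2111.12997 (2021).

\bibitem{ABCHIM} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, \emph{Free energy of the Hopfield model}, arXiv:2611.03306 (2026).

\bibitem{AGS} D.J. Amit, H. Gutfreund, H. Sompolinsky, \emph{Storing infinite numbers of patterns in a spin-glass model of neural networks}, Phys. Rev. Lett. \textbf{55} (1985).

\bibitem{BV} P. Baldi, S.S. Venkatesh, \emph{Number of stable points for spin-glasses and neural networks of higher orders}, Phys. Rev. Lett. \textbf{58} (1987).

\bibitem{BGGT} A. Barra, G. Genovese, F. Guerra, D. Tantari, \emph{How glassy are neural networks?}, J. Stat. Mech. P07009 (2012).

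\bibitem{Bonis} T. Bonis, \emph{Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem}, Probab. Theory Relat. Fields \textbf{178} (2020).

\bibitem{BN} A. Bovier, B. Niederhauser, \emph{The spin-glass phase transition in the Hopfield model with $p$-spin interactions}, Adv. Theor. Math. Phys. \textbf{5} (2001).

\bibitem{CCM} F. Camilli, P. Contucci, E. Mingione, \emph{The solution of the Hopfield model with Gaussian patterns}, arXiv:2610.32618 (2026).

\bibitem{CH} P. Carmona, Y. Hu, \emph{Universality in Sherrington--Kirkpatrick's spin glass model}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{42} (2006).

\bibitem{CCK} V. Chernozhukov, D. Chetverikov, K. Kato, \emph{Gaussian approximation of suprema of empirical processes}, Ann. Statist. \textbf{42} (2014).

\bibitem{CT} T.M. Cover, J.A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley (2006).

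\bibitem{DK} D. De, D. Kunisky, \emph{Statistical-to-computational gaps in central limit theorems for high-dimensional tensors}, arXiv:2611.15803 (2026).

\bibitem{DMP} A. Defant, M. Masty\l o, A. P\'erez, \emph{On the Fourier spectrum of functions on Boolean cubes}, Math. Ann. \textbf{374} (2019).

\bibitem{Gardner} E. Gardner, \emph{Multiconnected neural network models}, J. Phys. A \textbf{20} (1987).

\bibitem{Guerra} F. Guerra, \emph{Broken replica symmetry bounds in the mean field spin glass model}, Comm. Math. Phys. \textbf{233} (2003).

\bibitem{KH} D. Krotov, J.J. Hopfield, \emph{Dense associative memory for pattern recognition}, Adv. Neural Inf. Process. Syst. \textbf{29} (2016).

\bibitem{KMW} D. Kunisky, C. Moore, A.S. Wein, \emph{Tensor cumulants for statistical inference on invariant distributions}, arXiv:2404.18735 (2024).

\bibitem{Latala} R. Lata\l a, \emph{Estimates of moments and tails of Gaussian chaoses}, Ann. Probab. \textbf{34} (2006).

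\bibitem{LNP} M. Ledoux, I. Nourdin, G. Peccati, \emph{Stein's method, logarithmic Sobolev and transport inequalities}, Geom. Funct. Anal. \textbf{25} (2015).

\bibitem{Mik} D. Mikulincer, \emph{A CLT in Stein's distance for generalized Wishart matrices and higher order tensors}, arXiv:2002.10846 (2020).

\bibitem{Newman} C.M. Newman, \emph{Memory capacity in neural network models: rigorous lower bounds}, Neural Networks \textbf{1} (1988).

\bibitem{NP} I. Nourdin, G. Peccati, \emph{Cumulants on the Wiener space}, J. Funct. Anal. \textbf{258} (2010).

\bibitem{NPbook} I. Nourdin, G. Peccati, \emph{Normal Approximations with Malliavin Calculus}, Cambridge Univ. Press (2012).

\bibitem{NZ} I. Nourdin, G. Zheng, \emph{Asymptotic behavior of large Gaussian correlated Wishart matrices}, arXiv:1804.06220 (2018).

\bibitem{PT} G. Peccati, M.S. Taqqu, \emph{Wiener Chaos: Moments, Cumulants and Diagrams}, Springer (2011).

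\bibitem{TT} R. Th\'eriault, D. Tantari, \emph{Dense Hopfield networks in the teacher-student setting}, SciPost Phys. \textbf{17}, 040 (2024).

\bibitem{Tik} K. Tikhomirov, \emph{Sample covariance matrices of heavy-tailed distributions}, arXiv:1606.03557 (2016).

\end{thebibliography}
\end{document}
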